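# Strong Communities of a Convex Game: Short Proofs of the Strength Formula, the Hierarchy and the Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Al-Bashabsheh and Chan measure the strength of a community by the payoffs that the core of a convex game can guarantee to its members. They show that this strength equals a minimum ratio, that the maximal communities above each threshold form a hierarchy, and that these communities satisfy a recurrence solvable by submodular function minimization. We give short proofs of all three theorems, starting from the original max-min definition and allowing any normalized supermodular function. One greedily constructed payoff vector yields the formula together with its optimal solutions. One application of submodularity then yields both the hierarchy and the recurrence. These proofs quote no outside result, not even the non-emptiness of the core, and they close a gap in the original passage from minimum to average payoffs.

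**Keywords:** convex game; community strength; hierarchical clustering; submodularity

## 1. Introduction

Community detection looks for groups whose members are closely tied together. Cooperative game theory gives one way to quantify such ties: each group has a worth, and we ask how much of it the group can direct to some of its members without making others leave.

Zhao, Al-Bashabsheh and Chan [1] developed this idea for convex games. Their Theorem 1 is a formula for community strength, their Theorem 2 arranges the strong communities in a hierarchy, and their Theorem 3 computes them recursively. Since the main claim of [1] rests on all three, we prove all three.

The original derivation of the formula first replaces minimum payoffs by average payoffs. It then takes a core allocation of a subgame from Shapley's theorem [2] and extends it player by player. The hierarchy is deduced from an inequality for the strength of a union, as in info-clustering ([3], Theorem 2.3). The recurrence requires a further consequence of that inequality and a case analysis.

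We shorten this route in two places. First, we pay the players in order, giving each as little as possible subject to a floor for those who are to be supported. The resulting vector handles minimum and average payoffs together. Second, we show directly that a minimizer of the relevant submodular cost contains every strong set it meets. The hierarchy and the recurrence each follow in a few lines, without the union inequality.

The techniques are classical. Greedy allocations and tight sets go back to Edmonds [4] and Shapley [2], and uncrossing a minimizer is standard in the theory of submodular functions [5,6]. Our contribution is the shorter derivation, which Section 6 compares with the other routes known to us.

Sections 2 and 3 give the definitions. Section 4 states the formula and the hierarchy, and Section 5 treats computation. Sections 6 and 7 contain the comparison and conclusions. The proofs are in Appendix A.

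## 2. Cooperative Game

Let $V$ be a set of $n\ge 2$ players, and let $g:2^V\to\mathbb R$ satisfy $g(\emptyset)=0$. We assume that the game $(V,g)$ is *convex*, meaning that $g$ is supermodular:

$$g(S)+g(S')\le g(S\cup S')+g(S\cap S')\qquad\text{for all } S,S'\subseteq V. \tag{1}$$

Neither monotonicity nor non-negativity is assumed.

For a payoff vector $r$, write $r(S):=\sum_{i\in S}r_i$. The *core* of the subgame on $C\subseteq V$ is

$$\operatorname{Core}(C,g):=\{r\in\mathbb R^C\mid r(C)=g(C),\ r(S)\ge g(S)\text{ for all }S\subseteq C\}. \tag{2}$$

This set is closed and bounded. Lemma 1 below shows in particular that it is non-empty, so the maxima taken over it exist.

## 3. Problem Formulation

The following definitions are those of [1].

**Definition 1.** The *strength* of $C\subseteq V$ with $|C|>1$ is

$$\sigma(C):=\min_{\emptyset\ne B\subsetneq C}\ \max_{r\in\operatorname{Core}(C,g)}\ \min_{i\in B}r_i. \tag{3}$$

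For $\alpha\in\mathbb R$, we call $C$ *$\alpha$-strong* if $|C|>1$ and $\sigma(C)>\alpha$. This property depends only on the values of $g$ on subsets of $C$.

**Definition 2.** For $W\subseteq V$, let $\mathcal C_\alpha(W)$ be the collection of inclusion-wise maximal $\alpha$-strong subsets of $W$. The members of $\bigcup_{\alpha\in\mathbb R}\mathcal C_\alpha(V)$ are the *strong communities*.

**Example 1.** Take the graph on $V=\{1,2,3,4\}$ consisting of a triangle on $\{1,2,3\}$ and the isolated node $4$. Let $g(S)$ count the edges inside $S$. Every core allocation of $V$ is non-negative and has $r_4=0$, so $\sigma(V)=0$.

## 4. Main Results

### 4.1. Characterization of Community Strength

The first theorem combines Proposition 1 and Theorem 1 of [1].

**Theorem 1.** For every $C\subseteq V$ with $|C|>1$,

$$\sigma(C)=\min_{\emptyset\ne B\subsetneq C}\ \max_{r\in\operatorname{Core}(C,g)}\frac{r(B)}{|B|} \tag{4}$$

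and

$$\sigma(C)=\min_{\emptyset\ne T\subsetneq C}\frac{g(C)-g(T)}{|C\setminus T|}. \tag{5}$$

Moreover, $B$ is optimal in (4) if and only if $C\setminus B$ is optimal in (5).

**Proof.** See Appendix A.2. □

The proof uses an allocation that gives $B$ the largest possible total while keeping each member of $B$ at or above a floor $\lambda$.

**Lemma 1.** Let $\emptyset\ne B\subseteq C\subseteq V$, and suppose that $\lambda\in\mathbb R$ satisfies

$$g(T)+\lambda|C\setminus T|\le g(C)\qquad\text{whenever } C\setminus B\subseteq T\subseteq C. \tag{6}$$

Then some $r\in\operatorname{Core}(C,g)$ has $r(C\setminus B)=g(C\setminus B)$ and $r_i\ge\lambda$ for all $i\in B$.

**Proof.** See Appendix A.1. □

**Example 2.** In Example 1, take $C=\{1,2,3\}$. Formula (5) gives $\sigma(C)=3/2$. For $B=\{2,3\}$ and $\lambda=3/2$, the construction in Appendix A.1 produces $(0,3/2,3/2)$. Without the floor, greedy allocation produces only permutations of $(0,1,2)$, which guarantee at most $1$ to the members of $B$.

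As in [1], define the cost

$$f_\alpha(B):=\alpha|B|-g(B),$$

which is submodular by (1). For non-empty $W\subseteq V$, let $\mathcal B_\alpha(W)$ be the collection of minimizers of $f_\alpha$ over the *non-empty* subsets of $W$. For $\emptyset\ne T\subsetneq C$,

$$f_\alpha(T)-f_\alpha(C)=|C\setminus T|\left(\frac{g(C)-g(T)}{|C\setminus T|}-\alpha\right). \tag{7}$$

Hence (5) gives, for $|C|>1$,

$$C\text{ is }\alpha\text{-strong}\iff\mathcal B_\alpha(C)=\{C\}. \tag{8}$$

### 4.2. Representation of Strong Communities

Any two strong communities are nested or disjoint, so together they can be drawn as a dendrogram.

**Theorem 2** ([1], Theorem 2)**.** Let $\alpha_1\le\alpha_2$, $C_1\in\mathcal C_{\alpha_1}(V)$ and $C_2\in\mathcal C_{\alpha_2}(V)$. Then $C_2\subseteq C_1$ or $C_1\cap C_2=\emptyset$. If $C_2\subsetneq C_1$, then $\alpha_1<\alpha_2$.

**Proof.** See Appendix A.4. □

This theorem and the recurrence in the next section both come from one observation.

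**Lemma 2.** A set $B\in\mathcal B_\alpha(W)$ contains every $\alpha$-strong subset of $W$ that it meets.

**Proof.** See Appendix A.3. □

## 5. Computation of Strong Communities

Let $\mathcal B^*_\alpha(W)$ consist of the inclusion-wise minimal members of $\mathcal B_\alpha(W)$.

**Theorem 3** ([1], Theorem 3)**.** Let $\alpha\in\mathbb R$ and $W\subseteq V$. If $|W|\le1$, then $\mathcal C_\alpha(W)=\emptyset$. Otherwise,

$$\mathcal C_\alpha(W)=\{B\in\mathcal B^*_\alpha(W)\mid |B|>1\}\ \cup\ \mathcal C_\alpha(U),\qquad U:=W\setminus\bigcup\mathcal B^*_\alpha(W). \tag{9}$$

Here $U\subsetneq W$, so the recursion started at $V$ applies (9) at most $n-1$ times.

**Proof.** See Appendix A.5. □

**Example 3.** In Example 1, take $\alpha=1$. The unique minimizer over the non-empty subsets of $V$ is $\{1,2,3\}$, with cost $0$. Thus $U=\{4\}$ and $\mathcal C_1(V)=\{\{1,2,3\}\}$.

For completeness, we also recover the running time in [1]. By an *SFM call* we mean finding the inclusion-wise smallest minimizer of a submodular function on all subsets of a set of at most $n$ elements.

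**Proposition 1.** For a given $\alpha$, at most $n^2$ SFM calls suffice to compute $\mathcal C_\alpha(V)$. All strong communities and their strengths can be computed with $O(n^3)$ SFM calls. The additional work averages $O(n)$ operations and $O(1)$ evaluations of $g$ per call.

**Proof.** See Appendix A.6. □

Published algorithms enter only in implementing the calls. A submodular function given by a value oracle can be minimized in strongly polynomial time [7]. An element belongs to the smallest minimizer exactly when excluding it raises the minimum, so an SFM call is also strongly polynomial.

Alternatively, the smallest minimizer of a submodular function that vanishes on $\emptyset$ is the set of negative coordinates of its minimum-norm base [5]. If that base takes time $\operatorname{MNB}(n)$ to compute, Proposition 1 gives the bound $O(n^3\operatorname{MNB}(n))$ of ([1], Proposition 7).

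## 6. Discussions

The table lists what each derivation needs. In both columns, the hierarchy and the recurrence also use the strength formula.

| Result | Derivation in [1], with its numbering | Present derivation |
|---|---|---|
| Strength formula | Proposition 1, Shapley's theorem, and an inductive extension of core allocations | One greedy vector and one chain of inequalities |
| Hierarchy | Proposition 2 and Lemma 1, whose proof has two cases and three applications of submodularity | Equivalence (8) and Lemma 2, whose proof is one application of submodularity |
| Recurrence | Propositions 2–5, Lemma 1, and a double inclusion with subcases | Equivalence (8) and the same Lemma 2 |

Altogether, our proofs invoke (1) twice: in (A1) and in (A3).

We know of no other published proof of the three theorems, but Theorem 1 can also be assembled from general results. The greedy theorem [2,4] evaluates the inner maximum in (4). As Example 2 shows, its vectors do not suffice for (3). For that, one can add the criterion for a base polyhedron to meet a box (see [5] and Section 2 of [8]). Lemma 1 is a special case of this criterion, applied to a face of the core, so we claim no novelty for its statement. Its direct proof replaces both general results with a single construction.

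The distinction between (3) and (4) does require an argument. Appendix A.2 of [1] asserts that the minimum and average payoffs on $B$ agree for every $B$, but checks this only for singletons. They can differ even after maximizing over the core. In Example 1, with $C=V$ and $B=\{3,4\}$, the inner maximum is $0$ in (3) and $1$ in (4). Chain (A2) shows that the two agree after minimizing over $B$, so the statement in [1] is correct.

For minimal minimizers, Lemma 2 appears as Proposition 5 of [1], where it is deduced from the union inequality

$$\sigma(C_1\cup C_2)\ge\min\{\sigma(C_1),\sigma(C_2)\}\qquad\text{for } C_1\cap C_2\ne\emptyset.$$

An analogue of the lemma for optimal partitions is contained in ([9], Theorem 3.1), which builds on Narayanan's work [6]. The saving here comes from proving the lemma first, and for all minimizers. The union inequality is then a by-product: apply the first paragraph of Appendix A.4 to every $\alpha<\min\{\sigma(C_1),\sigma(C_2)\}$.

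## 7. Conclusions

The three theorems of [1] reduce to two elementary facts. Greedy payment with a suitable floor produces a core allocation, and a minimizer of $f_\alpha$ cannot split an $\alpha$-strong set. The first gives the strength formula from its game-theoretic definition. The second gives the hierarchy and the recurrence, for every convex game and every real threshold.

## Appendix A

### Appendix A.1

**Proof of Lemma 1.** Number the players of $C$ as $1,\dots,|C|$, with those of $C\setminus B$ first. For each $k$ in turn, let $r_k$ be the least real number such that

- $r(S)\ge g(S)$ whenever $k\in S\subseteq\{1,\dots,k\}$, and
- $r_k\ge\lambda$ if $k\in B$.

These conditions form a finite, non-empty list of lower bounds on $r_k$, so $r_k$ exists and meets one of them with equality. Every non-empty set has a last player, so $r(S)\ge g(S)$ for all $S\subseteq C$.

Call $S$ *tight* if $r(S)=g(S)$. The empty set is tight. So is the union of two tight sets $S$ and $S'$, because

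$$r(S\cup S')=g(S)+g(S')-r(S\cap S')\le g(S)+g(S')-g(S\cap S')\le g(S\cup S'). \tag{A1}$$

Each $k\in C\setminus B$ lies in a tight subset of $\{1,\dots,k\}\subseteq C\setminus B$. Hence $C\setminus B$ is tight.

Let $T\supseteq C\setminus B$ be the union of all tight sets. A player outside $T$ lies in no tight set, and so is paid exactly $\lambda$. By (6),

$$r(C)=g(T)+\lambda|C\setminus T|\le g(C).$$

Thus $r(C)=g(C)$ and $r\in\operatorname{Core}(C,g)$. □

### Appendix A.2

**Proof of Theorem 1.** Let $\lambda$ be the right-hand side of (5), and let $\emptyset\ne B\subsetneq C$. Every set containing $C\setminus B$ is non-empty, so (6) holds. We claim that

$$\lambda\ \le\ \max_{r\in\operatorname{Core}(C,g)}\ \min_{i\in B}r_i\ \le\ \max_{r\in\operatorname{Core}(C,g)}\frac{r(B)}{|B|}\ =\ \frac{g(C)-g(C\setminus B)}{|B|}. \tag{A2}$$

The vector of Lemma 1 gives the first inequality. The second holds because a minimum is at most an average. Finally, every core vector satisfies $r(B)=g(C)-r(C\setminus B)\le g(C)-g(C\setminus B)$, and the vector of Lemma 1 attains this bound.

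Now minimize each term of (A2) over $B$. The last term becomes $\lambda$, so all the terms do, which proves (4) and (5). The equality in (A2) identifies the objective of (4) at $B$ with that of (5) at $C\setminus B$. This proves the assertion about optimal solutions. □

### Appendix A.3

**Proof of Lemma 2.** Let $C\subseteq W$ be $\alpha$-strong with $B\cap C\ne\emptyset$. Submodularity and the optimality of $B$ give

$$f_\alpha(B\cap C)\le f_\alpha(C)+f_\alpha(B)-f_\alpha(B\cup C)\le f_\alpha(C). \tag{A3}$$

By (8), $C$ is the unique minimizer among its non-empty subsets. Hence $B\cap C=C$. □

### Appendix A.4

**Proof of Theorem 2.** First let $C_1$ and $C_2$ be any two intersecting $\alpha$-strong sets, and let $B\in\mathcal B_\alpha(C_1\cup C_2)$. The set $B$ meets one of them, so it contains that one by Lemma 2. It therefore meets the other, and contains that one too. Thus $B=C_1\cup C_2$, and $C_1\cup C_2$ is $\alpha$-strong by (8).

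Now let $C_1$ and $C_2$ be as in the theorem. Both are $\alpha_1$-strong. If they intersect, their union is $\alpha_1$-strong, and the maximality of $C_1$ gives $C_2\subseteq C_1$. If $\alpha_1=\alpha_2$, the maximality of $C_2$ rules out $C_2\subsetneq C_1$. □

### Appendix A.5

**Proof of Theorem 3.** The case $|W|\le1$ holds by definition. Otherwise $\mathcal B^*_\alpha(W)$ is a non-empty collection of non-empty sets, so $U\subsetneq W$.

Let $B\in\mathcal B^*_\alpha(W)$ with $|B|>1$. Minimality gives $\mathcal B_\alpha(B)=\{B\}$, so $B$ is $\alpha$-strong by (8). By Lemma 2, it is a maximal $\alpha$-strong subset of $W$.

Again by Lemma 2, every $\alpha$-strong subset of $W$ lies either in one of these sets $B$ or in $U$. The remaining members of $\mathcal C_\alpha(W)$ therefore lie in $U$. Since the sets $B$ are disjoint from $U$, an $\alpha$-strong subset of $U$ is maximal in $W$ exactly when it is maximal in $U$. This proves (9). □

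### Appendix A.6

**Proof of Proposition 1.** We combine Theorem 3 with three known devices: fixing one element of the minimizer [1,10], the Newton–Dinkelbach iteration (see [8], Section 7.3), and top-down construction of a hierarchy [3].

*One threshold.* For each $t\in W$, one SFM call finds the smallest minimizer $M_t$ of $f_\alpha$ subject to $t\in M_t\subseteq W$. A member of $\mathcal B^*_\alpha(W)$ equals $M_t$ for each of its elements $t$. If $M_t$ has least cost among these sets, then $M_s\subseteq M_t$ for all $s\in M_t$, and $M_t$ is minimal exactly when all these $M_s$ have size $|M_t|$. So $|W|$ calls and $O(|W|^2)$ further operations give $\mathcal B^*_\alpha(W)$. By Theorem 3, at most $n^2$ calls give $\mathcal C_\alpha(W)$.

*One strength.* Let $\rho(T)$ denote the ratio in (5), and start from $\alpha_1:=\rho(\{i\})$ for any $i\in C$. Given $\alpha_k\ge\sigma(C)$, find $B_k\in\mathcal B^*_{\alpha_k}(C)$. By (8), $B_k\ne C$. Set $\alpha_{k+1}:=\rho(B_k)$. Then $\sigma(C)\le\alpha_{k+1}\le\alpha_k$ by (5) and (7).

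If $\alpha_{k+1}=\alpha_k$, then $C$ also minimizes $f_{\alpha_k}$. In that case (7) gives $\sigma(C)=\alpha_k$, and we stop. If neither round $k$ nor round $k+1$ stops, then

$$f_{\alpha_{k+1}}(B_{k+1})<f_{\alpha_{k+1}}(C)=f_{\alpha_{k+1}}(B_k),\qquad f_{\alpha_k}(B_k)\le f_{\alpha_k}(B_{k+1}).$$

Adding these gives $(\alpha_k-\alpha_{k+1})(|B_{k+1}|-|B_k|)>0$, so $|B_{k+1}|>|B_k|$. There are therefore at most $|C|$ rounds, using at most $n^2$ calls.

*All communities.* Start from $V$, which belongs to $\mathcal C_\alpha(V)$ for $\alpha<\sigma(V)$. For each strong community $C$ found, compute $\beta:=\sigma(C)$ and continue with the members of $\mathcal C_\beta(C)$. These are proper subsets of $C$.

Each $D\in\mathcal C_\beta(C)$ is a strong community. Indeed, $D$ lies in some $D'\in\mathcal C_\beta(V)$. Since $C\in\mathcal C_\alpha(V)$ for some $\alpha<\beta$, Theorem 2 gives $D'\subseteq C$, and hence $D'=D$.

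Conversely, suppose that $E\in\mathcal C_\gamma(V)$ and $E\subsetneq C$. The maximality of $E$ gives $\beta\le\gamma<\sigma(E)$, so $E$ lies in a member of $\mathcal C_\beta(C)$. That member is unique by Theorem 2. The descent therefore reaches every strong community exactly once.

A family of subsets of $V$ of size at least two, any two of which are nested or disjoint, has at most $n-1$ members. Each strong community costs at most $2n^2$ calls, for a total of $O(n^3)$. □

## References

1. Zhao, C.; Al-Bashabsheh, A.; Chan, C. Game Theoretic Clustering for Finding Strong Communities. *Entropy* **2024**, *26*, 268.
2. Shapley, L.S. Cores of convex games. *Int. J. Game Theory* **1971**, *1*, 11–26.
3. Chan, C.; Al-Bashabsheh, A.; Zhou, Q.; Kaced, T.; Liu, T. Info-Clustering: A Mathematical Theory for Data Clustering. *arXiv* **2016**, arXiv:1605.01233.
4. Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*; Gordon and Breach: New York, NY, USA, 1970; pp. 69–87.
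5. Fujishige, S. *Submodular Functions and Optimization*, 2nd ed.; Elsevier: Amsterdam, The Netherlands, 2005.
6. Narayanan, H. The principal lattice of partitions of a submodular function. *Linear Algebra Appl.* **1991**, *144*, 179–216.
7. Schrijver, A. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Comb. Theory Ser. B* **2000**, *80*, 346–355.
8. Frank, A.; Murota, K. Discrete Decreasing Minimization, Part I: Base-polyhedra with Applications in Network Optimization. *arXiv* **2018**, arXiv:1808.07600.
9. Chan, C.; Al-Bashabsheh, A.; Zhou, Q.; Liu, T. Duality between Feature Selection and Data Clustering. *arXiv* **2016**, arXiv:1609.08312.
10. Chan, C.; Al-Bashabsheh, A.; Zhao, C. Finding Better Web Communities in Digraphs via Max-Flow Min-Cut. In *Proceedings of the 2019 IEEE International Symposium on Information Theory*, Paris, France, 7–12 July 2019; pp. 410–414.
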